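\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,mathrsfs,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bw}{\mathbf w}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}

\title[A short proof of robust stabilization]{A short proof of robust stabilization for Markov-jump hyperbolic PDE--ODE systems with approximate gain kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper gives a short, self-contained proof of a theorem of Lyu, Biccari and Wang on hyperbolic PDE--ODE systems with finitely many Markov modes. The theorem says that a nominal backstepping controller with sufficiently accurate neural operator (NO) kernels is mean-square exponentially stabilizing if the expected parameter mismatch stays below a threshold. After correcting two signs in the design, we derive it from one deterministic inequality for the nominal plant, and obtain decay along almost every path. Within a given compact parameter range, our threshold is independent of the values of the modes. It is proportional to a positive constant determined by the transition probabilities. An example shows that, for a given number of modes and bound on the jump rates, this dependence is optimal up to a constant factor.
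\end{abstract}

\maketitle

\section{Introduction}

This paper revisits the main theorem of Lyu, Biccari and Wang \cite[Theorem 5.1]{LBW}. The plant consists of four transport equations and an ODE, and its coefficients are driven by a given finite Markov chain. The controller is designed for constant nominal coefficients and implemented with approximate kernels. The theorem asserts mean-square exponential stability when the kernel error and the expected parameter mismatch are small.

The nominal design is the backstepping construction of Di Meglio, Bribiesca Argomedo, Hu and Krstic \cite{DBHK}. The use of DeepONet \cite{Lu} to approximate backstepping kernels goes back to Bhan, Shi and Krstic \cite{BSK}. Robustness under a small expected mismatch was studied by Auriol, Pereira and Kulcs\'ar \cite{APK}, and then in \cite{ZYAP,ZAY,LBW}. The method of these works is to write each mode in the nominal backstepping coordinates, estimate the residual terms, and average the generator of a mode-dependent Lyapunov functional.

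The closest argument to ours is that of Zhang, Cao, Yu and Liu \cite{ZCYL}, for a $2\times2$ system with input delay and exact kernels. They use one functional for all modes and obtain pathwise decay, as Prieur, Girard and Witrant \cite{PGW} did for switched hyperbolic systems. We take the same course. However, \cite{ZCYL} assumes a small worst-case mismatch, and its proof still derives a stochastic target system, whose twelve residual coefficients are estimated one by one.

Our contributions are the following.
\begin{itemize}
\item We remove the stochastic target system. The nominal Lyapunov inequality is proved with no boundary conditions imposed and with all boundary traces retained. In this form it survives small changes of the coefficients and gains, by an integration by parts. It also yields well-posedness, and it needs no inverse kernels.
\item We remove the stochastic calculus. An expected mismatch of at most $\pi_*\delta$ puts every visited mode within $\delta$ of the nominal one, where $\pi_*>0$ depends only on the transition probabilities. This gives the theorem of \cite{LBW} under its own averaged hypothesis, with almost sure decay. Two signs in the design of \cite{LBW} are corrected (Remark \ref{rem:signs}).
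\item The statement in \cite{LBW} does not say how its threshold depends on the chain. We show that the factor $\pi_*$ is necessary: no threshold works for all chains with a given number of modes and a given bound on the rates.
\end{itemize}

Section \ref{sec:problem} describes the plant. Section \ref{sec:design} constructs the kernels and proves the nominal inequality, and Section \ref{sec:NO} defines the implemented controller. The theorem is stated and proved in Section \ref{sec:main}. Section \ref{sec:example} contains the example, and Section \ref{sec:end} some closing comments. Apart from elementary facts, the only result we quote is the Lumer--Phillips theorem.

\textbf{Notation:} $|\cdot|$ is the Euclidean or induced matrix norm, $\|\cdot\|$ is the $L^2(0,1)$ norm, and a prime is an $x$-derivative. States are written $y=(\bw,X)$ with $\bw=(w,z)$. We use
\[
\cH=L^2(0,1;\R^4)\times\R^2,\qquad \|y\|^2=\|\bw\|^2+|X|^2,
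\]
and, for $y\in\cH^1=H^1(0,1;\R^4)\times\R^2$,
\[
[y]^2=\|y\|^2+|\bw(0)|^2+|\bw(1)|^2 .
\]
The derivative of a quadratic form $V$ at $y$ in the direction $h$ is $dV(y)h$.

\section{Problem formulation}\label{sec:problem}

The plant of \cite{LBW}, with $w\in\R^3$, $z\in\R$, $X\in\R^2$ and $x\in[0,1]$, is
\begin{equation}\label{eq:plant}
\begin{cases}
\dot X(t)=AX(t)+Bz(0,t),\\
\partial_t\bw=\Lambda(t)\partial_x\bw+\Sigma(t)\bw,\\
w(0,t)=Q(t)z(0,t)+CX(t),\\
z(1,t)=R(t)w(0,t)+U(t),
\end{cases}
\qquad
\Lambda=\begin{pmatrix}-\Lambda^+&0\\0&\Lambda^-\end{pmatrix},\quad
\Sigma=\begin{pmatrix}\Sigma^{++}&\Sigma^{+-}\\ \Sigma^{-+}&\Sigma^{--}\end{pmatrix}.
\end{equation}
The matrices $A,B,C$ are constant. The pair $(A,B)$ is stabilizable, and we fix $F$ with $A+BF$ Hurwitz. A parameter vector $\alpha$ lists the values of the coefficients in
\[
\mathscr S=\{\Lambda^+,\Lambda^-,\Sigma^{++},\Sigma^{+-},\Sigma^{-+},\Sigma^{--},Q,R\}.
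\]
Let $\Omega$ be any compact set of such vectors on which $\Lambda^+$ is diagonal and the four speeds are at least some $\lambda>0$. The nominal vector $\alpha_0$ and the modes $\alpha_1,\dots,\alpha_r$ are arbitrary points of $\Omega$, and $|\alpha-\alpha_0|=\sum_{S\in\mathscr S}|S-S_0|$. Throughout, $c$ denotes positive constants that depend only on $A,B,C,F$ and $\Omega$.

The coefficients at time $t$ are $\alpha(t)=\alpha_{J(t)}$, where $J$ is a right-continuous Markov chain on $\{1,\dots,r\}$ with rates $\tau_{ij}(t)\le\tau^\star$, for some $\tau^\star>0$. Almost surely it has finitely many jumps in each bounded interval. We write $\E_i$ for expectation given $J(0)=i$, and $P_{ij}(0,t)$ for the transition probabilities. Set
\begin{equation}\label{eq:pi}
\pi_{ij}=\sup_{t\ge0}P_{ij}(0,t),\qquad \pi_*=\min\{\pi_{ij}:\pi_{ij}>0\}.
\end{equation}
The number $\pi_*$ is positive for every chain and does not involve the values $\alpha_j$. For a homogeneous irreducible chain it is at least the smallest stationary probability.

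For each $\alpha$ we define, on all of $\cH^1$,
\[
\cA_\alpha y=\big(\Lambda\bw'+\Sigma\bw,\ AX+Bz(0)\big),
\]
and we abbreviate $\cA_0=\cA_{\alpha_0}$. As usual, a closed-loop solution is a continuous $\cH$-valued path that follows the semigroup of the active mode between jumps.

\section{Nominal backstepping design}\label{sec:design}

Write $\mu=\Lambda_0^-$, $\sigma=\Sigma_0^{--}$ and $\cT=\{0\le\xi\le x\le1\}$. The backstepping variable is
\begin{equation}\label{eq:rho}
\rho(x)=(\cL y)(x)=z(x)-\int_0^xk(x,\xi)\bw(\xi)\,d\xi-\gamma(x)X,
\end{equation}
where the row vectors $k=(K_0,N_0):\cT\to\R^{1\times3}\times\R$ and $\gamma:[0,1]\to\R^{1\times2}$ solve
\begin{equation}\label{eq:kernel}
\begin{cases}
\mu k_x+k_\xi\Lambda_0=k(\Sigma_0-\sigma I),\\
K_0(x,x)(\mu I+\Lambda_0^+)=-\Sigma_0^{-+},\\
\mu N_0(x,0)=K_0(x,0)\Lambda_0^+Q_0+\gamma(x)B,\\
\mu\gamma'(x)=\gamma(x)(A-\sigma I)+K_0(x,0)\Lambda_0^+C,\qquad\gamma(0)=F.
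\end{cases}
\end{equation}
The nominal controller enforces $\rho(1)=0$. The failure of a state $y\in\cH^1$ to meet the nominal closed-loop boundary conditions is therefore measured by
\[
b=(b_0,b_1),\qquad b_0=w(0)-Q_0z(0)-CX,\qquad b_1=\rho(1).
\]
One integration by parts, carried out in Appendix \ref{app}, gives
\begin{equation}\label{eq:identity}
\cL\cA_0y=\mu\rho'+\sigma\rho-K_0(\cdot,0)\Lambda_0^+b_0\qquad\text{for all }y\in\cH^1.
\end{equation}

We need $C^1$ kernels. The classical method of successive approximations (cf.\ \cite{DBHK}) provides them.

\begin{lemma}\label{lem:kernel}
System \eqref{eq:kernel}, integrated along characteristics, has a unique bounded solution. This solution is of class $C^1$, with $C^1$ norm at most $c$.
\end{lemma}

\begin{proof}
Let $\Lambda_0^+=\operatorname{diag}(\lambda_1,\lambda_2,\lambda_3)$, $x_m=(\lambda_mx+\mu\xi)/(\lambda_m+\mu)$ and $g=\mu^{-1}k(\Sigma_0-\sigma I)$. The integrated equations are
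\begin{align*}
k_m(x,\xi)&=-\frac{(\Sigma_0^{-+})_m}{\lambda_m+\mu}+\int_{x_m}^xg_m\Big(s,\xi+\frac{\lambda_m}{\mu}(x-s)\Big)ds,\qquad m=1,2,3,\\
\gamma(x)&=F+\frac1\mu\int_0^x\big(\gamma(s)(A-\sigma I)+K_0(s,0)\Lambda_0^+C\big)ds,\\
N_0(x,\xi)&=\frac1\mu\big(K_0(x-\xi,0)\Lambda_0^+Q_0+\gamma(x-\xi)B\big)+\int_{x-\xi}^xg_4(s,s-x+\xi)\,ds.
\end{align*}
Insert the first two lines into the first term of the third. Then $G=(k,\gamma)$ solves $G=G_0+\Phi G$ with $G_0$ constant. Each entry of $\Phi G$ is a linear combination of integrals of entries of $G(s,\ell)$ over subintervals of $[0,x]$. The endpoints are linear in $(x,\xi)$, and $\ell\in[0,s]$ is linear in $(s,x,\xi)$. So, if $|\cdot|_x$ is the supremum over the points of $\cT$ with first coordinate at most $x$,
\[
|\Phi G|_x\le c\int_0^x|G|_s\,ds,\qquad |\nabla\Phi G|_x\le c|G|_x+c\int_0^x|\nabla G|_s\,ds.
\]
By induction, $|\Phi^nG_0|_x\le|G_0|c^nx^n/n!$ and $|\nabla\Phi^nG_0|_x\le|G_0|nc^nx^{n-1}/(n-1)!$ for $n\ge1$. Hence $\sum_{n\ge0}\Phi^nG_0$ converges in $C^1(\cT)$ to a solution. Iterating the first estimate on a difference of solutions gives uniqueness.
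\end{proof}

The next lemma is the only Lyapunov computation in the paper. It uses the standard exponential weights \cite{BC}. Note that $y$ is not required to satisfy any boundary condition.

\begin{lemma}\label{lem:nominal}
There are a quadratic form $V$ on $\cH$ with $c^{-1}\|y\|^2\le V(y)\le c\|y\|^2$, and a constant $\kappa>0$ depending only on $A,B,C,F,\Omega$, such that
\begin{equation}\label{eq:nominal}
dV(y)\cA_0y\le-2\kappa[y]^2+c|b|^2\qquad\text{for all }y\in\cH^1.
\end{equation}
\end{lemma}

\begin{proof}
Let $M\ge1$ bound $|k|$ and $|\gamma|$. For $\nu\ge4M$ put $\|f\|_\nu=\|e^{-\nu x/2}f\|$. Young's convolution inequality gives $\|\int_0^x|\bw|\,d\xi\|_\nu\le\frac2\nu\|\bw\|_\nu$. Thus \eqref{eq:rho} implies $\|z\|_\nu\le\|\rho\|+M|X|+\frac12(\|w\|_\nu+\|z\|_\nu)$, that is,
\begin{equation}\label{eq:z}
\|z\|_\nu\le\|w\|_\nu+2\|\rho\|+2M|X|.
\end{equation}
Also, by the definitions of $\rho$ and $b$,
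\begin{equation}\label{eq:traces}
z(0)=\rho(0)+FX,\qquad w(0)=b_0+Q_0z(0)+CX,\qquad |z(1)|\le|b_1|+c\|y\|.
\end{equation}

Let $P=P^T>0$ solve $P(A+BF)+(A+BF)^TP=-2I$, and set
\[
V_1=\int_0^1e^{-\nu x}|w|^2dx,\qquad V_2=X^TPX,\qquad V_3=\int_0^1e^{\nu x}\rho^2dx.
\]
Write $\dot V_m=dV_m(y)\cA_0y$. We integrate the transport terms by parts, and use \eqref{eq:z} and \eqref{eq:traces} for $V_1$, \eqref{eq:traces} for $V_2$, and \eqref{eq:identity} for $V_3$. With $c$ independent of $\nu$, this gives
\begin{align*}
\dot V_1&\le-(\lambda\nu-c)V_1-\lambda e^{-\nu}|w(1)|^2+c\big(|X|^2+\|\rho\|^2+\rho(0)^2+|b|^2\big),\\
\dot V_2&=-2|X|^2+2X^TPB\rho(0)\le-|X|^2+c\rho(0)^2,\\
\dot V_3&\le-(\lambda\nu-c)V_3-\lambda\rho(0)^2+ce^\nu|b|^2.
\end{align*}
Fix $\nu\ge4M$ with $\lambda\nu-c\ge1$, and put
\[
E_1=V_1+\lambda e^{-\nu}|w(1)|^2,\qquad E_2=|X|^2,\qquad E_3=\|\rho\|^2+\lambda\rho(0)^2.
\]
For some constant $a\ge1$ we then have the triangular system
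\[
\dot V_1\le-E_1+a(E_2+E_3+|b|^2),\qquad\dot V_2\le-E_2+aE_3,\qquad\dot V_3\le-E_3+a|b|^2.
\]
Hence the form
\begin{equation}\label{eq:V}
V=V_1+2aV_2+4a^2V_3
\end{equation}
satisfies $dV(y)\cA_0y\le-(E_1+E_2+E_3)+c|b|^2$. By \eqref{eq:rho} and \eqref{eq:z}, $V$ is equivalent to $\|y\|^2$. By \eqref{eq:z} and \eqref{eq:traces}, $[y]^2\le c(E_1+E_2+E_3+|b|^2)$, and \eqref{eq:nominal} follows.
\end{proof}

\section{NO approximation of the gain kernels}\label{sec:NO}

In \cite{LBW} a DeepONet supplies uniform approximations $\hat k=(\hat K_0,\hat N_0)$ and $\hat\gamma$ of the kernels, with accuracy $\varepsilon$. The implemented control is
\begin{equation}\label{eq:U}
U(t)=-R_0w(0,t)+\int_0^1\hat k(1,\xi)\bw(\xi,t)\,d\xi+\hat\gamma(1)X(t).
\end{equation}
The way the approximations are produced plays no role below. We use only the bounds
\begin{equation}\label{eq:eps}
\|(\hat K_0-K_0)(1,\cdot)\|\le\varepsilon,\qquad\|(\hat N_0-N_0)(1,\cdot)\|\le\varepsilon,\qquad|\hat\gamma(1)-\gamma(1)|\le\varepsilon.
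\end{equation}

\begin{remark}\label{rem:signs}
Two terms are printed with the opposite sign in \cite{LBW}: the $N_0$-integral in the transformation and the control, and the term $K_0(x,0)\Lambda_0^+C$ in the kernel equations. Appendix \ref{app} shows that our signs give the target equation $\rho_t=\mu\rho_x+\sigma\rho$ prescribed there. The printed formulas can fail even for the nominal plant. Take unit speeds, $\Sigma_0=0$, $C=0$, $A=\operatorname{diag}(0,-1)$, $B=(1,0)^T$ and $F=(-f,0)$ with $f=e/(e-2)$. Then $K_0=0$, $N_0=-f$ and $\gamma=F$. The printed law gives $z(1,t)=f\int_0^1z\,dx-fX_1$, which admits $z=e^{t+x}$, $X=(e^t,0)^T$.
\end{remark}

\section{Stability of the stochastic system under the approximate control law}\label{sec:main}

We can now state \cite[Theorem 5.1]{LBW}, with the dependence of the constants made explicit and a pathwise conclusion.

\begin{theorem}\label{thm:main}
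In the setting of Section \ref{sec:problem}, there are $\delta_0,\varepsilon^*,\varsigma,\zeta>0$, depending only on $A,B,C,F$ and $\Omega$, with the following property. Let $\delta^*=\pi_*\delta_0$, with $\pi_*$ as in \eqref{eq:pi}. Suppose that \eqref{eq:eps} holds with $\varepsilon<\varepsilon^*$, that $J(0)=i$, and that
\begin{equation}\label{eq:mean}
\sum_{S\in\mathscr S}\E_i|S(t)-S_0|\le\delta^*\qquad\text{for all }t\ge0.
\end{equation}
Then, for each initial state in $\cH$, the closed loop \eqref{eq:plant}, \eqref{eq:U} almost surely has a unique solution, and $p(t)=\|\bw(\cdot,t)\|^2+|X(t)|^2$ satisfies $p(t)\le\varsigma e^{-\zeta t}p(0)$ for all $t\ge0$. In particular,
\[
\E_i[p(t)]\le\varsigma e^{-\zeta t}p(0)\qquad\text{for all }t\ge0.
\]
\end{theorem}

\subsection{Modes close to the nominal one}

Let $\mathcal D_\alpha$ be the space of all $y\in\cH^1$ that satisfy the two boundary conditions in \eqref{eq:plant}, with parameters $\alpha$ and control \eqref{eq:U}.

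\begin{lemma}\label{lem:mode}
There are $\delta_0,\varepsilon^*,\zeta>0$, depending only on $A,B,C,F,\Omega$, such that if $|\alpha-\alpha_0|\le\delta_0$ with $\alpha\in\Omega$, and $\varepsilon<\varepsilon^*$, then $\cA_\alpha$ with domain $\mathcal D_\alpha$ generates a $C_0$-semigroup $T_\alpha$ on $\cH$ with
\[
V(T_\alpha(t)y)\le e^{-\zeta t}V(y)\qquad\text{for all }y\in\cH,\ t\ge0.
\]
\end{lemma}

\begin{proof}
Let $\delta=|\alpha-\alpha_0|$ and $y\in\mathcal D_\alpha$. The boundary conditions read
\[
b_0=(Q-Q_0)z(0),\qquad b_1=(R-R_0)w(0)+\int_0^1(\hat k-k)(1,\xi)\bw\,d\xi+(\hat\gamma-\gamma)(1)X,
\]
so $|b|\le c(\delta+\varepsilon)[y]$. We claim that also
\begin{equation}\label{eq:pert}
|dV(y)(\cA_\alpha-\cA_0)y|\le c\delta[y]^2.
\end{equation}
Since $V$ is bounded on $\cH$, only the term $h=(D\bw',0)$ needs attention, where $D=\Lambda-\Lambda_0=\operatorname{diag}(D^+,D^-)$. The kernels are $C^1$, so $\|z'-\rho'\|\le c\|y\|$. Integration by parts gives $\|\int_0^xkD\bw'\,d\xi\|\le c\delta[y]$. Therefore $\cL h=D^-\rho'+f$ with $\|f\|\le c\delta[y]$, and by \eqref{eq:V},
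\[
dV(y)h=\int_0^1e^{-\nu x}(w^TD^+w)'\,dx+4a^2\int_0^1e^{\nu x}\big(D^-(\rho^2)'+2\rho f\big)dx.
\]
Moving the derivatives onto the weights proves \eqref{eq:pert}, because $\|\rho\|+|\rho(0)|+|\rho(1)|\le c[y]$.

Add \eqref{eq:pert} to \eqref{eq:nominal}. If $\delta_0$, $\varepsilon^*$ and $\zeta$ are small enough, then for all $y\in\mathcal D_\alpha$,
\begin{equation}\label{eq:diss}
dV(y)\cA_\alpha y\le\big(-2\kappa+c\delta+c(\delta+\varepsilon)^2\big)[y]^2\le-\kappa[y]^2\le-\zeta V(y).
\end{equation}

In particular, $\cA_\alpha:\mathcal D_\alpha\to\cH$ is injective. It is then also onto. Indeed, $\Lambda$ is invertible, so variation of constants in $x$ reduces the problem $\cA_\alpha y=\tilde y$, $y\in\mathcal D_\alpha$, to six linear equations for $(\bw(0),X)\in\R^6$: four boundary conditions and two ODE components. The homogeneous system has only the zero solution.

The Lumer--Phillips theorem \cite[Corollary II.3.20]{EN} states that a dissipative operator $G$ on a Hilbert space, with $s-G$ onto for some $s>0$, is densely defined and generates a contraction semigroup. Apply it in the norm $V^{1/2}$, with $G=\cA_\alpha+\zeta/2$ and $s=\zeta/2$. Dissipativity is \eqref{eq:diss}.
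\end{proof}

\subsection{Random switching}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $\delta_0,\varepsilon^*,\zeta$ from Lemma \ref{lem:mode}. Hypothesis \eqref{eq:mean} says that
\[
\sum_{j=1}^rP_{ij}(0,t)\,|\alpha_j-\alpha_0|\le\pi_*\delta_0\qquad\text{for all }t\ge0.
\]
Keeping one term and taking the supremum in $t$, we get $|\alpha_j-\alpha_0|\le\delta_0$ whenever $\pi_{ij}>0$. A mode with $\pi_{ij}=0$ is almost surely not occupied at any rational time, hence by right-continuity at any time.

So, almost surely, Lemma \ref{lem:mode} applies to every mode visited. The solution is the composition of the corresponding semigroups, and $V(y(t))\le e^{-\zeta t}V(y(0))$. Since $V$ is equivalent to $\|y\|^2$, we obtain $p(t)\le\varsigma e^{-\zeta t}p(0)$. It remains to take expectations.
\end{proof}

\begin{remark}\label{rem:ABC}
The case of jumping matrices $A,B,C$ is left open in \cite{LBW}. The same proof covers it, if they are added to $\mathscr S$ and the design uses nominal values with $A_0+B_0F$ Hurwitz. The only new terms are $(A-A_0)X+(B-B_0)z(0)$ in $(\cA_\alpha-\cA_0)y$ and $(C-C_0)X$ in $b_0$. Both have norm at most $c\delta[y]$.
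\end{remark}

\section{Sharpness of the threshold}\label{sec:example}

This section is not needed for the proof. It shows that the factor $\pi_*$ in $\delta^*$ belongs to the problem and not to our method.

\begin{proposition}\label{prop:sharp}
Let $q=e^{r\tau^\star}$. There are data $A,B,C,F,\Omega,\alpha_0$, depending only on $q$, with the following property. For every chain with $r$ states and rates at most $\tau^\star$, one can choose modes in $\Omega$, an initial mode $i$ and an initial state such that, with exact kernels,
\[
\sup_{t\ge0}\sum_{S\in\mathscr S}\E_i|S(t)-S_0|=q\pi_*\qquad\text{and}\qquad\sup_{t\ge0}\E_i[p(t)]=\infty.
\]
\end{proposition}

\begin{proof}
Take unit speeds, $\Sigma=0$, $A=-I$, $B=0$, $F=0$, $Q=(1,0,0)^T$, $CX=(X_1,0,0)^T$ and $R_0=0$. The kernels vanish, so $U=0$. Choose $i,j$ with $\pi_{ij}=\pi_*$. Let $R=(q,0,0)$ in mode $j$ and $R=0$ in the other modes, so that $\Omega$ has two points. The expected mismatch is $qP_{ij}(0,t)$, whose supremum is $q\pi_*$.

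Start from $\bw=0$ and $X=(1,0)^T$. Then $z(x,t)=v(t-1+x)$, where $v(t)=0$ for $t<0$ and
\[
v(t)=q\,\mathbf 1_{\{J(t)=j\}}\big(v(t-1)+e^{-t}\big)\ge0\qquad\text{for }t\ge0.
\]
Pick $t_0$ with $P_{ij}(0,t_0)>0$, and an integer $n\ge1$. The rate of leaving $j$ is at most $r\tau^\star$, so the chain stays in $j$ throughout $[t_0,t_0+n]$ with probability at least $P_{ij}(0,t_0)q^{-n}$. On this event, $v\ge q^ne^{-t_0-1}$ on $[t_0+n-1,t_0+n]$. Hence
\[
\E_i[p(t_0+n)]\ge P_{ij}(0,t_0)\,e^{-2t_0-2}\,q^n\longrightarrow\infty.\qedhere
\]
\end{proof}

For these data, the best threshold that is independent of the mode values lies between $\delta_0\pi_*$ and $q\pi_*$, whatever the chain. In particular, take $r=2$, $\tau_{21}=\tau^\star=1$ and $\tau_{12}=\theta\in(0,1)$. The chain is homogeneous and irreducible, the two modes do not depend on $\theta$, and $\pi_*=\theta/(1+\theta)$ tends to $0$ with $\theta$. So the theorem would be false with a threshold depending only on the plant, its modes and $\tau^\star$.

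\begin{remark}
This dependence is not visible in \cite{LBW}, because Lemma 5.2 there takes $V(t)$ outside the average over the modes. That amounts to replacing $\E[\,|\alpha(t)-\alpha_0|\,V(t)]$ by a product of expectations, although the two factors are correlated.
\end{remark}

\section{Conclusions and open problems}\label{sec:end}

For a given finite chain, the theorem of \cite{LBW} follows from the nominal inequality \eqref{eq:nominal}, the perturbation bound \eqref{eq:pert}, and the fact that a small expected mismatch controls every visited mode. We have not addressed distant modes that are left very quickly. By Proposition \ref{prop:sharp}, a criterion that admits such modes must use more than the size of the expected mismatch, for instance lower bounds on their exit rates.

\appendix
\section{Derivation of the backstepping identity}\label{app}

Let $y\in\cH^1$. Integrating $\int_0^xk\Lambda_0\bw'\,d\xi$ by parts, and differentiating \eqref{eq:rho}, we find
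\begin{align*}
\cL\cA_0y={}&\mu z'+\sigma z+\Sigma_0^{-+}w-k(x,x)\Lambda_0\bw(x)+k(x,0)\Lambda_0\bw(0)\\
&+\int_0^x(k_\xi\Lambda_0-k\Sigma_0)\bw\,d\xi-\gamma\big(AX+Bz(0)\big),\\
\mu\rho'+\sigma\rho={}&\mu z'+\sigma z-\mu k(x,x)\bw(x)-\int_0^x(\mu k_x+\sigma k)\bw\,d\xi-(\mu\gamma'+\sigma\gamma)X.
\end{align*}
Subtract the second expression from the first. The integrals cancel by the first line of \eqref{eq:kernel}. The terms in $\bw(x)$ add up to $\big(\Sigma_0^{-+}+K_0(x,x)(\mu I+\Lambda_0^+)\big)w(x)$, which vanishes by the second line. What remains is
\[
-K_0(x,0)\Lambda_0^+w(0)+\big(\mu N_0(x,0)-\gamma B\big)z(0)+\big(\mu\gamma'-\gamma(A-\sigma I)\big)X.
\]
By the last two lines of \eqref{eq:kernel}, this equals $-K_0(x,0)\Lambda_0^+b_0$, which proves \eqref{eq:identity}.

\begin{thebibliography}{99}

\bibitem{APK} J.~Auriol, M.~Pereira and B.~Kulcs\'ar, Mean-square exponential stabilization of coupled hyperbolic systems with random parameters, \emph{IFAC-PapersOnLine} 56(2) (2023), 8153--8158.

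\bibitem{BC} G.~Bastin and J.-M.~Coron, \emph{Stability and Boundary Stabilization of 1-D Hyperbolic Systems}, Birkh\"auser, 2016.

\bibitem{BSK} L.~Bhan, Y.~Shi and M.~Krstic, Neural operators for bypassing gain and control computations in PDE backstepping, \emph{IEEE Trans. Automat. Control} 69 (2024).

\bibitem{DBHK} F.~Di Meglio, F.~Bribiesca Argomedo, L.~Hu and M.~Krstic, Stabilization of coupled linear heterodirectional hyperbolic PDE--ODE systems, \emph{Automatica} 87 (2018), 281--289.

\bibitem{EN} K.-J.~Engel and R.~Nagel, \emph{One-Parameter Semigroups for Linear Evolution Equations}, Springer, 2000.

\bibitem{Lu} L.~Lu, P.~Jin, G.~Pang, Z.~Zhang and G.~E.~Karniadakis, Learning nonlinear operators via DeepONet based on the universal approximation theorem of operators, \emph{Nat. Mach. Intell.} 3 (2021), 218--229.

\bibitem{LBW} K.~Lyu, U.~Biccari and J.-M.~Wang, Robust stabilization of hyperbolic PDE-ODE systems via Neural Operator-approximated gain kernels, arXiv:2508.03242.

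\bibitem{PGW} C.~Prieur, A.~Girard and E.~Witrant, Stability of switched linear hyperbolic systems by Lyapunov techniques (full version), arXiv:1307.4973.

\bibitem{ZAY} Y.~Zhang, J.~Auriol and H.~Yu, Operator learning for robust stabilization of linear Markov-jumping hyperbolic PDEs, arXiv:2412.09019.

\bibitem{ZCYL} Y.~Zhang, Y.~Cao, H.~Yu and L.~Liu, Robust stabilization of linear Markov-jumping hyperbolic PDEs with boundary input delay, arXiv:2607.02081.

\bibitem{ZYAP} Y.~Zhang, H.~Yu, J.~Auriol and M.~Pereira, Mean-square exponential stabilization of mixed-autonomy traffic PDE system, arXiv:2310.15547.

\end{thebibliography}

\end{document}
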